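# Projection Methods for Rank Constraints in Infinite Dimension: Two Linear Equations Suffice for Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cadzow's method projects alternately onto a linear space of matrices and onto the matrices of rank at most $r$. We study it for Hilbert–Schmidt operators on an infinite-dimensional real separable Hilbert space. When the linear space has codimension one, the iterates converge strongly if their $r$-th singular value stays away from zero, and without this proviso if $r=1$. In codimension two, even weak convergence can fail, for every $r$. We construct a single subspace of codimension two for which suitable starting points make the rank-one iterates follow, asymptotically, any continuous path of projections onto lines of a fixed infinite-dimensional space. We also give an explicit failure of strong convergence for semi-infinite Hankel matrices subject to one additional linear equation.

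**Keywords:** alternating projections; nonconvex sets; low rank operators; Cadzow's method; strong convergence

## 1. Introduction

### 1.1. Background and Goal of the Paper

Structured low rank problems ask for a matrix of small rank in a given linear space. Cadzow's method [1] treats them by alternating projections. Since the rank constraint is a union of lines, it is a motivating example for the theory of convex expandable sets of Chrétien and Bondon [2,3].

The analysis in [2] needs one of the sets to be boundedly compact. The purpose of [3] is to obtain strong convergence in Hilbert space without that assumption. It does so under a consistency condition, either for unions of uniformly convex sets or after replacing the sets by auxiliary ellipsoids. For cones, the consistency condition is automatic. However, in infinite dimension the rank constraint is neither boundedly compact nor a union of uniformly convex sets. The behavior of the original method on this example is therefore left open.

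There are good reasons to expect convergence. Alternating projections converge strongly for two closed subspaces [4] and for two symmetric closed convex sets [5]. They converge weakly for any two intersecting closed convex sets [6]. In finite dimension, local results for manifolds [7,8] and arguments based on the Łojasiewicz inequality [9,10] cover the rank constraint; see also [11] for Hankel matrices of rank one.

Known counterexamples use sets built for the purpose. Hundal's cone [12], simplified in [13,14], is generated by a carefully chosen curve, and its iterates still converge weakly. The nonconvex examples with a continuum of cluster points [15,16] also rely on specially designed sets.

Our goal is to settle the question when the nonconvex set is the rank constraint itself, so that only the linear equations can be chosen.

### 1.2. Preliminaries on Projections and Low Rank Operators

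Let $H$ be a real separable Hilbert space of infinite dimension and $\mathcal S$ the space of Hilbert–Schmidt operators on $H$. In both spaces we write $\langle\cdot,\cdot\rangle$ and $|\cdot|$. The operator norm is $\|\cdot\|$, the trace norm is $\|\cdot\|_1$, and $(u\otimes v)x=\langle v,x\rangle u$. The singular values of $Y$ are $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$.

Let $\mathcal R_r$ be the closed set of operators of rank at most $r$. We use the Schmidt–Eckart–Young theorem [17] in the following form. The set $P_{\mathcal R_r}(Y)$ of nearest points consists of the truncations, after $r$ terms, of the singular value decompositions of $Y$. It is a singleton if $\sigma_r(Y)>\sigma_{r+1}(Y)$. Each of its elements $X$ satisfies

$$X^*(Y-X)=0,\qquad (Y-X)X^*=0. \tag{1}$$

Moreover, $\sigma_{r+1}(Y)\le\|Y-X\|$ for every $X\in\mathcal R_r$.

### 1.3. The Projection Algorithm

**Definition 1.** Let $L$ be a closed linear subspace of $\mathcal S$. An *orbit in $\mathcal R_r$* is a sequence with $X_0\in\mathcal R_r$ and

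$$(\forall n\in\mathbb N)\qquad X_{n+1}\in P_{\mathcal R_r}(P_LX_n). \tag{2}$$

It is *unambiguous* if the right-hand side is always a singleton.

### 1.4. Our Contributions

Theorem 1 proves strong convergence in codimension one, for all orbits when $r=1$, and for all orbits with $\liminf\sigma_r(X_n)>0$ in general.

Theorem 2, the main result, gives one subspace of codimension two whose unambiguous orbits follow every continuous path in an infinite-dimensional manifold of solutions. Thus weak convergence and local convergence both fail, for every $r$, and relative compactness of the orbit does not restore convergence. For $r=1$, two is exactly the smallest number of equations for which convergence can fail.

Theorem 3 gives an explicit failure of strong convergence for Hankel matrices with one additional equation. To our knowledge, these are the first examples of divergence of (2).

Two general ideas in the proof of Theorem 2 come from earlier work [12,18,19]: many small steps can turn a vector at little cost in norm, and finite-dimensional stages can be joined into one orbit. The new point is that infinitely many stages can share the same two equations, without a completed stage obstructing the later ones.

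## 2. Basic Framework

### 2.1. Decrease of the Norm

**Lemma 1.** *For any orbit, the distances $d_n=\operatorname{dist}(X_n,L)$ satisfy*

$$d_{n+1}\le d_n,\qquad |X_{n+1}-X_n|\le2d_n,\qquad d_n^2\le|X_n|^2-|X_{n+1}|^2\le2d_n^2.$$

*In particular, $\sum d_n^2<\infty$.*

**Proof.** Put $Y_n=P_LX_n$. Then $d_{n+1}\le|X_{n+1}-Y_n|\le|X_n-Y_n|=d_n$. By (1), $|X_n|^2=d_n^2+|Y_n-X_{n+1}|^2+|X_{n+1}|^2$. $\square$

### 2.2. Reduction to a Recursion on Vectors

Let $V$ be a closed subspace of $H$, and let $f',f''$ be orthonormal vectors in $V^\perp$. Let $A,B$ be self-adjoint Hilbert–Schmidt operators on $V$, extended by zero, with

$$\langle A,B\rangle=0,\qquad |A|,|B|\le 1/10.$$

The operators

$$\hat A=A+\sqrt{1-|A|^2}\,f'\otimes f',\qquad \hat B=B+\sqrt{1-|B|^2}\,f''\otimes f''$$

are orthonormal. Hence $L(A,B)=\{\hat A,\hat B\}^\perp$ has codimension two.

For $w\in V\setminus\{0\}$, put

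$$\alpha=\langle Aw,w\rangle,\qquad\beta=\langle Bw,w\rangle,\qquad\rho=(\alpha^2+\beta^2)^{1/2},\qquad [w]=\frac{w\otimes w}{|w|^2}.$$

Let $\mu$ be the largest eigenvalue of $(w\otimes w-\alpha A-\beta B)/|w|^2$, and define

$$\tau=\frac1{\mu|w|^2},\qquad Tw=\big(I+\tau(\alpha A+\beta B)\big)^{-1}w.$$

**Lemma 2.** *The vector $Tw$ is well defined and continuous in $(A,B,w)$. With $h=Tw-w$ and $L=L(A,B)$, the following hold.*

- *(i) $1-\rho^2/|w|^4\le\mu\le1$ and $1\le\tau|w|^2\le2$.*
- *(ii) $P_{\mathcal R_1}(P_L(\sigma[w]))=\{\sigma\mu[Tw]\}$ for every $\sigma>0$.*
- *(iii) $h=-\tau(\alpha A+\beta B)w+q$, where $|q|\le\tau\rho|h|$.*
- *(iv) $|w|^2-|Tw|^2\ge\tau\rho^2$.*
- *(v) $\rho(w)^2-\rho(Tw)^2\ge|w|^2|h|^2$.*

**Proof.** The operator $Y=P_L[w]=[w]-(\alpha\hat A+\beta\hat B)/|w|^2$ is self-adjoint and leaves $V$ invariant. Its distance to $[w]$ is $\rho/|w|^2\le\sqrt2/10$. This number bounds $\sigma_2(Y)$ and the norm of $Y$ on $V^\perp$. Also, $|Y|\le1$ and $\langle Y,[w]\rangle=1-\rho^2/|w|^4$. This proves (i) and shows that $\mu$ is the simple largest singular value of $Y$.

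Put $\Gamma=\tau(\alpha A+\beta B)$. Then $\|\Gamma\|\le\tau\rho/10<1/20$, so $T$ is well defined and continuous. An eigenvector $u$ for $\mu$ satisfies $(I+\Gamma)u\in\mathbb Rw$, which gives (ii). The identity $h=-\Gamma w-\Gamma h$ gives (iii).

Since $|Tw|\le2|w|$, we have $|h|^2\le4\|\Gamma\|^2|w|^2\le0.08\,\tau\rho^2$. Therefore

$$|Tw|^2-|w|^2=-2\tau\rho^2+3|h|^2+2\langle\Gamma h,h\rangle\le-\tau\rho^2,$$

which is (iv). Finally, $\nabla(\rho^2)(w)=-(4/\tau)(h+\Gamma h)$ has scalar product at most $-1.9|w|^2|h|^2$ with $h$. On the ball of radius $|w|$, the Hessian of $\rho^2$ has norm at most $0.24|w|^2$. Taylor's formula gives (v). $\square$

## 3. A Strong Convergence Result for One Equation

**Theorem 1.** *Let $L$ have codimension one. Every orbit in $\mathcal R_r$ with $\liminf\sigma_r(X_n)>0$ converges strongly to a point of $L\cap\mathcal R_r$. If $r=1$, every orbit does so.*

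**Proof.** For $r=1$, the sequence $\sigma_1(X_n)=|X_n|$ is nonincreasing. It either tends to zero or is bounded away from zero, so the second assertion follows from the first.

Discarding finitely many terms, assume $\sigma_r(X_n)\ge s>0$. Write $L=G^\perp$ with $|G|=1$, and put $t_n=\langle G,X_n\rangle$ and $\Delta_n=X_{n+1}-X_n$. By Lemma 1, $|\Delta_n|\le2|t_n|$ and $\sum t_n^2<\infty$. Any limit thus belongs to $L\cap\mathcal R_r$, and we may assume $\sum|t_n|=\infty$.

Let $P_n$ and $Q_n$ project onto the ranges of $X_n$ and $X_n^*$. The map

$$\mathcal T_nY=P_nY+YQ_n-P_nYQ_n$$

is an orthogonal projection in $\mathcal S$. By (1), $\mathcal T_{n+1}\Delta_n=-t_n\mathcal T_{n+1}G$. Using the pseudoinverse identity $X_n=X_nX_n^\dagger X_n$, we obtain

$$\Delta_n=-t_n\mathcal T_{n+1}G+N_n,\qquad N_n=-(I-P_{n+1})\Delta_nX_n^\dagger\Delta_n(I-Q_{n+1}). \tag{3}$$

In particular, $\|N_n\|_1\le4t_n^2/s$.

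**The sign of $t_n$ is eventually constant.** Put $\theta_n=|\mathcal T_nG|$. The identity $(I-P_{n+1})P_n=-(I-P_{n+1})\Delta_nX_n^\dagger$ and its analogues give

$$\|P_{n+1}-P_n\|,\ \|Q_{n+1}-Q_n\|\le2|\Delta_n|/s.$$

Together with (3), this yields

$$|\theta_{n+1}-\theta_n|\le8|t_n|/s,\qquad |t_{n+1}-(1-\theta_{n+1}^2)t_n|\le4t_n^2/s.$$

If $\theta_m\ge1/2$ and $|t_m|\le s/1024$, induction gives $\theta_{n+1}\ge1/4$ and $|t_{n+1}|\le\frac{31}{32}|t_n|$ for all $n\ge m$. This contradicts $\sum|t_n|=\infty$. Hence $\theta_n<1/2$ eventually, and $t_n$ eventually keeps its sign. Discarding more terms and replacing $G$ by $-G$ if necessary, assume $t_n>0$.

**A summable quantity.** Take a singular value decomposition $G=\sum_jg_j\,e_j\otimes f_j$ with $g_j>0$. Define the partial isometry $W=\sum_je_j\otimes f_j$ and the finite numbers

$$m_n=\sum_jg_j\big(|P_ne_j|^2+|Q_nf_j|^2\big).$$

Then

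$$\|P_nGQ_n\|_1\le\sum_jg_j|P_ne_j||Q_nf_j|\le m_n/2. \tag{4}$$

It follows that $\operatorname{tr}(W^*\mathcal T_nG)=m_n-\operatorname{tr}(W^*P_nGQ_n)\ge m_n/2$. By (3),

$$\operatorname{tr}(W^*\Delta_n)\le-t_nm_{n+1}/2+4t_n^2/s.$$

Since $|\operatorname{tr}(W^*X_n)|\le\sqrt r\,|X_0|$, we conclude that

$$\sum_nt_nm_{n+1}<\infty,\qquad\text{and hence}\qquad\liminf m_n=0. \tag{5}$$

**Convergence.** Put $a_{j,n}=|X_n^*e_j|^2$. By (1), $\Delta_nX_{n+1}^*=-t_nGX_{n+1}^*$, so

$$a_{j,n+1}-a_{j,n}=-2t_ng_j\langle X_{n+1}f_j,e_j\rangle-|\Delta_n^*e_j|^2.$$

Thus $\sum_j|a_{j,n+1}-a_{j,n}|\le|X_0|t_nm_{n+1}+4t_n^2$. By (5), $(a_{j,n})_j$ converges in $\ell^1$. Its limit is zero because $g_ja_{j,n}\le|X_0|^2m_n$. This means $WW^*X_n\to0$. By symmetry, $X_nW^*W\to0$.

It remains to consider $(I-WW^*)X_n(I-W^*W)$. The two outer factors annihilate $G$ from the left and the right, respectively. By (3) and (4), the increments of this sequence have norm at most $t_nm_{n+1}/2+4t_n^2/s$. They are summable, so $(X_n)$ converges. $\square$

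## 4. Projections onto a Stepwise Generated Subspace of Codimension Two

**Definition 2.** A sequence $(X_n)$ *follows* a path $\Phi:[0,\infty)\to\mathcal S$ if there is a nondecreasing sequence $t_n\to\infty$ such that

$$\sup_{t_n\le t\le t_{n+1}}|X_n-\Phi(t)|\longrightarrow0.$$

**Theorem 2.** *There exist a closed subspace $L\subset\mathcal S$ of codimension two and orthogonal infinite-dimensional closed subspaces $E,E'\subset H$ with the following property. Let $r\ge1$, let $Z$ be an operator of rank $r-1$ on $E'$, extended by zero, and let $\gamma$ be any continuous path from $[0,\infty)$ to the unit sphere of $E$. Then $Z+\gamma\otimes\gamma$ takes its values in $L\cap\mathcal R_r$ and is followed by an unambiguous orbit in $\mathcal R_r$.*

The idea is to store small vectors in auxiliary planes, where they decay one after another. While such a vector $\zeta$ decays, one equation keeps it almost orthogonal to the main component $b$, under an identification of its plane with a plane in $E$. The other equation turns $\zeta$ towards a chosen direction. This turns $b$ through an angle of order $|\zeta|$ and consumes only $|\zeta|^2$ of the squared norm.

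Fix orthogonal decompositions

$$H=V\oplus\operatorname{span}(f',f'')\oplus E',\qquad V=E\oplus F,\qquad F=\mathbb Rf\oplus F_0\oplus F_1\oplus\cdots,$$

where $|f|=1$ and $\dim F_k=2$. We write $w=b+z$ with $b\in E$ and $z\in F$.

**Definition 3.** A *system of order $k$* consists of a self-adjoint positive definite operator $A$ on $F_{\le k}=F_0\oplus\dots\oplus F_k$ and a bounded linear map $D:E\to F_{\le k}$. Both are extended by zero. We put $B=D+D^*$ and require $|A|,|B|<1/10$. Note that $\langle A,B\rangle=0$.

A vector $v\in E\oplus\mathbb Rf\oplus F_{\le k}$ with $R=\langle v,f\rangle\in(0,1]$ *settles at* $\bar b\in E$ if

$$T^nv\to\bar b+Rf,\qquad 0.9\le|\bar b|\le1.1,\qquad\inf\{|Db|:b\in E,\ |b-\bar b|\le1/2\}>0.$$

**Definition 4.** Let $e,d\in E$ be orthonormal, $K\ge1$ and $c>0$. Let $P$ project $E$ onto $\Pi=\operatorname{span}(e,d)$, and identify $F_{k+1}$ with an isometric copy of $\Pi$. The *extension* of a system of order $k$ by these data is

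$$A^+=A\oplus c^3M,\qquad M=K\,e\otimes e+d\otimes d,\qquad D^+b=(Db,\,cPb).$$

For small $c$, this is a system of order $k+1$. Its map is denoted by $T^+$.

The proof of Theorem 2 rests on two claims, which are proved after it. In both, $v$ settles at $\bar b$ for a given system, and $w_n=T^nv=b_n+z_n$.

**Claim 1.** *Fix $e,d,K$ and $\varepsilon>0$. For all sufficiently small $c$, the sequence $w_n^+=(T^+)^nv$ converges to a point of $E+Rf$, and $|w_n^+-w_n|\le\varepsilon$ for all $n$.*

**Claim 2.** *Let $0<\varepsilon\le\delta\le\min(R,1/10)$, and let $e\in E$ be a unit vector with $\operatorname{dist}(\bar b,\mathbb R_+e)\le\delta/2$. Choose $d$ so that $\bar b\in\Pi$, and take $K=512/\varepsilon^4$. Let $\zeta^0\in F_{k+1}$ be the copy of a vector of $\Pi$ that has length $\delta$ and is orthogonal to $\bar b$. Put*

$$R^+=\sqrt{R^2-\delta^2},\qquad v^+=v+\zeta^0+(R^+-R)f,\qquad w_n^+=(T^+)^nv^+=b_n^++z_n^+.$$

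*There are integers $N(c)\to\infty$ as $c\to0$ such that, for all sufficiently small $c$:*

- *(i) if $n\le N(c)$, then $|b_n^+-b_n|\le\varepsilon$ and $\big||z_n^+|-|z_n|\big|\le\varepsilon$;*
- *(ii) if $n\ge N(c)$, then $\operatorname{dist}(b_n^+,\mathbb R_+e)\le2\delta$, $\big||b_n^+|-|\bar b|\big|\le\varepsilon$ and $|z_n^+|\le2R$;*
- *(iii) $w_n^+\to\bar b^++R^+f$, where $\bar b^+\in E$ and $\operatorname{dist}(\bar b^+,\mathbb R_+e)\le\varepsilon$.*

**Proof of Theorem 2.** Set

$$\delta_j=\frac1{10j}\quad(j\ge1),\qquad R_j^2=\sum_{i>j}\delta_i^2,\qquad\varepsilon_k=\frac{\delta_{k+1}-\delta_{k+2}}8.$$

Thus $\sum_{k\ge j}\varepsilon_k=\delta_{j+1}/8$. Fix a countable dense subset $\mathcal D$ of the unit sphere of $E$, and fix $e_0\in\mathcal D$. A *word* is a finite sequence $(e_0,\dots,e_j)$ in $\mathcal D$ with $|e_i-e_{i-1}|\le\delta_i/4$ for $1\le i\le j$. Enumerate the words as $\omega_0=(e_0),\omega_1,\dots$, each after its proper prefixes. A word $(e_0,\dots,e_j)$ then has index at least $j$.

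**Construction of the subspace.** At step $k$ we construct a system of order $k$ and a vector $v_k$. We maintain the following property for each $i\le k$. If $\omega_i=(e_0,\dots,e_j)$, then $e_j$ belongs to the plane associated with $F_i$, we have $\langle v_i,f\rangle=R_j$, and $v_i$ settles, for the current system, at a point $\bar b$ with

$$\big||\bar b|-1\big|\le\sum_{l=0}^k\varepsilon_l,\qquad\operatorname{dist}(\bar b,\mathbb R_+e_j)\le\sum_{l=i}^k\varepsilon_l. \tag{6}$$

The last two requirements for settling follow from (6). Indeed, if $c_i$ is the coefficient of the block $F_i$ in $D$, then $|Db|\ge c_i|\langle b,e_j\rangle|\ge c_i/4$ whenever $|b-\bar b|\le1/2$.

At step $0$, associate with $F_0$ a plane containing $e_0$. Take $A=I/100$ on $F_0$, $D=P/100$ and $v_0=e_0+R_0f$. This vector is fixed by $T$.

At step $k\ge1$, write $\omega_k=(e_0,\dots,e_j)$ and $\omega_i=(e_0,\dots,e_{j-1})$. The point $\bar b$ at which $v_i$ settles satisfies

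$$\operatorname{dist}(\bar b,\mathbb R_+e_j)\le\delta_j/8+1.1\,\delta_j/4\le\delta_j/2.$$

Apply Claim 2 to $v_i$ with $(e,\delta,\varepsilon)=(e_j,\delta_j,\varepsilon_k)$, and put $v_k=v_i^+$. Choose $c$ so small that Claim 1 also holds for $v_0,\dots,v_{k-1}$ with error $\varepsilon_k$, and that $N_k:=N(c)$ exceeds the earlier $N_l$. The induction property is preserved.

The added blocks are mutually orthogonal in $\mathcal S$, and the norms remain below $1/10$. Hence the operators converge in $\mathcal S$ to a pair $(A,B)$ as in Section 2.2. Put $L=L(A,B)$. Every $Z+u\otimes u$ with $u\in E$ belongs to $L$.

**The orbit attached to an infinite word.** Let $(e_0,e_1,\dots)$ be a sequence whose prefixes are words, with indices $k_0<k_1<\cdots$. The vectors $v_{k_j}$ converge to a vector $v\ne0$: their added components are orthogonal with lengths $\delta_j$, and $R_j\to0$. Let $w_n=T^nv=b_n+z_n$ for the limiting pair $(A,B)$.

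For $k_j\le k<k_{j+1}$, let $w_n^{(k)}$ be the iterates of $v_{k_j}$ under the system of order $k$. By continuity, $w_n^{(k)}\to w_n$ for each $n$.

Fix $j\ge1$ and $n$ with $N_{k_j}\le n<N_{k_{j+1}}$. Claim 2(ii) applies to $w_n^{(k_j)}$. Each later step $k$ changes its $E$-component, and the norm of its $F$-component, by at most $\varepsilon_k$. This follows from Claim 2(i) if $k$ is one of $k_{j+1},k_{j+2},\dots$, and from Claim 1 otherwise. Therefore

$$\operatorname{dist}(b_n,\mathbb R_+e_j)\le3\delta_j,\qquad|z_n|\le2R_{j-1}+\delta_j,\qquad|b_n|\ge1/2. \tag{7}$$

By Lemma 2(ii), $X_n=\sigma\,\mu_0\cdots\mu_{n-1}[w_n]$ is an unambiguous orbit for every $\sigma>0$. Parts (i) and (iv) of that lemma and (7) give $\prod\mu_n>0$. Choose $\sigma$ so that $|X_n|\to1$. Then

$$\max_{N_{k_j}\le n<N_{k_{j+1}}}|X_n-e_j\otimes e_j|\longrightarrow0. \tag{8}$$

**Following a path.** Replace $\gamma$ by a locally Lipschitz path on the sphere whose distance to $\gamma(t)$ tends to zero. Prepend an arc starting at $e_0$, and reparametrize. These operations do not affect the conclusion, so we may assume that $\gamma$ is $1$-Lipschitz and $\gamma(0)=e_0$.

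Put $s_j=(\delta_1+\dots+\delta_j)/8$, which tends to infinity. For $j\ge1$, choose $e_j\in\mathcal D$ within $\delta_{j+1}/16$ of $\gamma(s_j)$. Then $|e_j-e_{j-1}|\le\delta_j/4$. By (8), the resulting orbit follows $\gamma\otimes\gamma$, with $t_n=s_j$ for $N_{k_j}\le n<N_{k_{j+1}}$.

Finally, $P_L(X_n+Z)=P_LX_n+Z$, and the two summands act on orthogonal subspaces. We have $\sigma_1(P_LX_n)\to1$ and $\sigma_2(P_LX_n)\le d_n\to0$. For large $n$, the unique nearest point in $\mathcal R_r$ is thus $X_{n+1}+Z$. A tail of $(X_n+Z)$ is the required orbit. $\square$

**Proof of Claims 1 and 2.** In Claim 1, put $\zeta^0=0$, $R^+=R$ and $v^+=v$. All data except $c$ are fixed. The symbol $o(1)$ refers to $c\to0$, uniformly in the indices under consideration. Constants $C$ depend only on the original system and on $\bar b$.

**The initial phase.** There is an orthogonal map of $V$ that sends $Rf$ to $\zeta^0+R^+f$ and is the identity on the orthogonal complement of $\mathbb Rf\oplus F_{k+1}$. It commutes with $A$ and $B$, hence with $T$. Continuity and a diagonal argument therefore give $N=N(c)\to\infty$ such that

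$$w_n^+=w_n+\zeta^0+(R^+-R)f+o(1)\qquad(n\le N). \tag{9}$$

This proves the assertions concerning $n\le N$.

From now on $n\ge N$, and we drop the superscript from the new iterates. Write

$$w=b+\xi+\zeta+R^+f,\qquad\xi\in F_{\le k},\quad\zeta\in F_{k+1}.$$

In formulas that combine $\zeta$ with $b$, it stands for its copy in $\Pi$. Put $y=\langle\zeta,b\rangle$. For the extended system,

$$\alpha=\langle A\xi,\xi\rangle+c^3\langle M\zeta,\zeta\rangle,\qquad\beta=2\langle Db,\xi\rangle+2cy. \tag{10}$$

By (9), $(b_N,\xi_N,\zeta_N)=(\bar b,0,\zeta^0)+o(1)$. Thus $y_N$ and $\rho_N$ are $o(1)$. Lemma 2(iv) gives $|w_n|\le2$, so $0\le\alpha_n\le1$ and $\tau_n\ge1/4$.

**Estimates common to both claims.** Fix a small $\eta\in(0,1)$, depending only on the original system and on $\bar b$. Let $n^*\le\infty$ be the first index $n\ge N$ at which one of the conditions

$$|b_n-\bar b|\le1/2,\qquad|\xi_n|\le\eta$$

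fails. For Claim 2, include also the conditions $|y_n|\le\eta$ and $|b_n-Pb_n|\le\eta$. We shall prove that $n^*=\infty$ for small $c$.

All sums below run over $N\le n<n^*$. On this range, $|w_n|\ge0.4$ and $\tau_n\le13$. Put $h_n=w_{n+1}-w_n$. Lemma 2(iv) and (v) give

$$\sum\tau_n\rho_n^2\le4,\qquad\sum|h_n|^2\le C\rho_N^2=o(1),\qquad\sum\frac{|h_n|^2}{\rho_n}\le C\rho_N=o(1), \tag{11}$$

where the quotient is read as zero if $\rho_n=0$.

A dot will denote differentiation along the vector field $-(\alpha A^++\beta B^+)w$, that is,

$$\dot b=-\beta(D^*\xi+c\zeta),\qquad\dot\xi=-\alpha A\xi-\beta Db,\qquad\dot\zeta=-\alpha c^3M\zeta-\beta cPb. \tag{12}$$

The remainders in Lemma 2(iii) satisfy $\sum|q_n|=o(1)$, by (11) and the Cauchy–Schwarz inequality. Hence, for any fixed function $\Psi$ whose derivative is Lipschitz on bounded sets,

$$\sum\big|\Psi(w_{n+1})-\Psi(w_n)-\tau_n\dot\Psi(w_n)\big|=o(1). \tag{13}$$

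Bounds obtained by summing (13) hold up to and including $n^*$, if it is finite.

Since $|Db_n|$ is bounded below, the equation for $\xi$ and Lemma 2(iii) give $|\beta|\le C(|h|+\alpha|\xi|)$. Multiply by $|\xi|$ and use

$$|h||\xi|\le|h|^2/\rho+\rho|\xi|^2,\qquad\rho\le\alpha+|\beta|.$$

For small $\eta$, the term $C|\beta||\xi|^2$ can be absorbed on the left. We obtain

$$|\beta||\xi|\le C\big(|h|^2/\rho+\alpha|\xi|^2\big). \tag{14}$$

Moreover, $\alpha|\xi|^2\le C\alpha^2$, because $A$ is positive definite on $F_{\le k}$.

Put $S=Pb\otimes Pb-\zeta\otimes\zeta$. The terms containing $\beta c$ cancel in $\dot S$. Since $c^3|\zeta|^2\le\alpha$,

$$|(I-P)\dot b|\le C|\beta||\xi|,\qquad|\dot S|\le C|\beta||\xi|+2K\alpha^2. \tag{15}$$

These estimates already imply convergence if $n^*=\infty$. In that case $\alpha_n\to0$, so $\xi_n,\zeta_n\to0$. By (11) and (13)–(15), both $b_n-Pb_n$ and $S_n$ converge. Thus $Pb_n$ converges up to sign. Since $h_n\to0$, it converges.

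**Completion of Claim 1.** By (10) and (12), the derivative of $|\xi|^2+|\zeta|^2$ is $-2\alpha^2-\beta^2$. Its value at time $N$ is $o(1)$. By (13),

$$\xi_n=o(1),\qquad\zeta_n=o(1),\qquad\sum\rho_n^2=o(1).$$

Now (14) and (15) show that $b_n-Pb_n$ and $S_n$ have total variation $o(1)$. Hence $Pb_n$ is within $o(1)$ of $\{P\bar b,-P\bar b\}$. As $h_n=o(1)$, it follows that $b_n=\bar b+o(1)$. Thus $n^*=\infty$. The original sequence is also within $o(1)$ of $\bar b+Rf$ for $n\ge N$, which proves Claim 1.

**Completion of Claim 2: the earlier blocks are negligible.** Put

$$m=|b|^2+|\xi|^2+|\zeta|^2,\qquad\nu=|b-Pb|^2+|\xi|^2,\qquad U=m|\xi|^2+y^2.$$

We have $\dot m=-2\rho^2$ and

$$\dot y=-\alpha c^3\langle M\zeta,b\rangle-\beta c(m-\nu)-\beta\langle\zeta,D^*\xi\rangle.$$

Using the expression for $\beta$ in (10), we find

$$\dot U\le-2m\alpha\langle A\xi,\xi\rangle-m\beta^2+2\nu\beta cy-2y\beta\langle\zeta,D^*\xi\rangle-2y\alpha c^3\langle M\zeta,b\rangle.$$

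Write $J=\alpha|\xi|^2+\beta^2$. The first two terms are together at most $-\kappa J$, where $\kappa>0$ depends only on the original system. By (10),

$$c|y|\le C(|\beta|+|\xi|). \tag{16}$$

Since $\nu\le2\eta^2$ and $|y|\le\eta$, the next two terms are at most $C\eta(\beta^2+|\beta||\xi|)$. The last term is at most

$$Cc^2\alpha|M\zeta|(|\beta|+|\xi|)\le\eta J+\frac C\eta c^4\alpha|M\zeta|^2\le\eta J+\frac C\eta cK\alpha^2.$$

Apply (14), and take $\eta$ small enough that $C\eta\le\kappa/2$. This gives

$$\dot U\le-\frac\kappa2J+C\frac{|h|^2}\rho+\frac C\eta cK\alpha^2.$$

Since $U_N=o(1)$, summation using (11) and (13), followed by (14) and (15), yields

$$U_n=o(1),\qquad\sum\big(J_n+|\beta_n||\xi_n|\big)=o(1),\qquad b_n-Pb_n=o(1). \tag{17}$$

In particular, $\xi_n$ and $y_n$ are $o(1)$. The derivative of $|b|^2$ is $-\beta^2$, and $|w_n|$ is nonincreasing. Therefore

$$|b_n|=|\bar b|+o(1),\qquad|\zeta_n|^2\le\delta^2+o(1),\qquad|z_n|^2\le R^2+o(1). \tag{18}$$

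**Completion of Claim 2: the new block turns $b$.** Put $s=\langle b,d\rangle^2-\langle\zeta,d\rangle^2$ and $\Psi=\max(s,0)^2$. The choice of $\zeta^0$ gives

$$|\langle\zeta^0,d\rangle|=\delta\,\langle\bar b,e\rangle/|\bar b|\ge\delta/2\ge|\langle\bar b,d\rangle|,$$

so $\Psi_N=o(1)$. By (12),

$$\dot s\le2\alpha c^3\langle\zeta,d\rangle^2+C|\beta||\xi|.$$

Also, $\max(s,0)\le\langle b,d\rangle^2$ and $\langle b,d\rangle\langle\zeta,d\rangle=y-\langle b,e\rangle\langle\zeta,e\rangle$. Using (16) and $c^3K\langle\zeta,e\rangle^2\le\alpha$, we obtain

$$\dot\Psi\le8\alpha c^3\big(y^2+4\langle\zeta,e\rangle^2\big)+C|\beta||\xi|\le CcJ+\frac{32}K\alpha^2+C|\beta||\xi|.$$

By (11), (13) and (17), $\Psi_n\le128/K+o(1)=\varepsilon^4/4+o(1)$. Furthermore, $\langle b_n,e\rangle>0$, since $|b_n-\bar b|\le1/2+o(1)$. Consequently,

$$\operatorname{dist}(b_n,\mathbb R_+e)^2\le|\zeta_n|^2+\varepsilon^2/2+o(1)\le4\delta^2. \tag{19}$$

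A vector $b$ with $\langle b,e\rangle>0$ satisfies $\big|b-|b|e\big|\le\sqrt2\operatorname{dist}(b,\mathbb R_+e)$. Thus (18) and (19) give

$$|b_n-\bar b|\le\sqrt2\,(2\delta+\delta/2)+o(1)<1/2.$$

Together with (17), this shows that $n^*=\infty$. Assertion (ii) follows from (18) and (19). Convergence was established above, and letting $\zeta_n\to0$ in (19) gives (iii). $\square$

**Remark 1.** The rank-one orbits just constructed also satisfy

$$\{X_{n+1}\}=P_{\mathcal R_1}\big(X_n-\langle A,X_n\rangle A-\langle B,X_n\rangle B\big).$$

The same behavior therefore occurs for the singular value projection method [20], with unit step, two measurements and zero data.

## 5. Applications

### 5.1. Cluster Sets and Local Convergence

By Lemma 1, the strong cluster points of a relatively compact orbit form a compact connected subset of a sphere. Within the manifold of solutions from Theorem 2, there is no further restriction.

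**Corollary 1.** *Let $L,E,r,Z$ be as in Theorem 2, and put $\Sigma=\{Z+u\otimes u:u\in E,\ |u|=1\}$. The following hold with unambiguous orbits in $\mathcal R_r$.*

- *(i) Every nonempty compact connected subset of $\Sigma$ is the strong cluster set of a relatively compact orbit. Unless this subset is a point, the orbit does not converge weakly.*
- *(ii) One orbit has every point of $\Sigma$ as a strong cluster point. Hence every neighborhood of every point of $\Sigma$ contains a starting point whose orbit does not converge weakly.*
- *(iii) One orbit converges weakly to $Z$ and has no strong cluster point.*

**Proof.** For (i), concatenate increasingly fine chains through finite nets of the given set. This gives a sequence $Z+u_i\otimes u_i$ in the set, with steps tending to zero, which clusters at each of its points. Choose signs so that $\langle u_i,u_{i+1}\rangle\ge0$. Then $u_{i+1}-u_i\to0$. Join consecutive vectors by shortest arcs and apply Theorem 2.

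For (ii), use a path that visits every point of $\mathcal D$ at arbitrarily large times, and note that tails of orbits are orbits. For (iii), join the terms of an orthonormal sequence by quarter circles. $\square$

### 5.2. Cadzow's Method for Semi-Infinite Signals

Take $H=\ell^2(\mathbb N)$, with standard basis $(e_j)$. Let $\mathcal M\subset\mathcal S$ be the space of Hankel matrices $(x_{i+j})$, so that $\sum(n+1)x_n^2<\infty$. The projection $P_{\mathcal M}$ averages each antidiagonal. Define

$$\exp\Big(-\frac{1+z}{1-z}\Big)=\sum_{n\ge0}g_nz^n,\qquad L=\Big\{(x_{i+j})\in\mathcal M:\sum_ng_nx_n=0\Big\}.$$

The function on the left is bounded in the unit disc, so $(g_n)\in\ell^2$ and $L$ is closed.

**Theorem 3.** *Let $\varepsilon\in(0,1)$. For every $z<1$ sufficiently close to $1$, the orbit in $\mathcal R_1$ starting at the Hankel matrix of $x_n=(1-z^2)z^n$ is unambiguous, converges weakly to zero, and satisfies $|X_n|\ge1-\varepsilon$ for all $n$.*

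The proof uses the mechanism of Hundal-type examples [12–14]: a slow drift along a curve whose distance to a hyperplane decays very rapidly. Here the curve is supplied by the damped exponentials.

**Proof.** For $z=\tanh s$, put $k(s)=\sqrt{1-z^2}\,(z^n)_n$. This smooth curve satisfies

$$k(0)=e_0,\qquad k'(0)=e_1,\qquad\langle k(s),k(t)\rangle=1/\cosh(s-t),$$

and tends weakly to zero as $s\to\infty$. By uniqueness of power series, the vectors $k(t)$ span a dense subspace of $H$, and the operators $k(t)\otimes k(t)$ span a dense subspace of $\mathcal M$. Hence there is an orthogonal map $U_s$ with $U_sk(t)=k(t+s)$, and conjugation by $U_s$ preserves $\mathcal M$.

Let $G$ be the Hankel matrix of the signal $\kappa g_n/(n+1)$, where $\kappa>0$ makes $|G|=1$. Then $P_LX=P_{\mathcal M}X-\langle G,X\rangle G$, and

$$\psi(s):=\langle Gk(s),k(s)\rangle=\frac{\kappa\exp(-e^{2s})}{\cosh^2s}.$$

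Suppose that an iterate is a positive multiple of $[U_s(e_0+\eta)]$, where

$$\eta\perp e_0,e_1,\qquad|\eta|\le\psi(s). \tag{20}$$

We show that the next iterate has the same form if $s$ is large. All asymptotic estimates refer to $s\to\infty$, uniformly in $\eta$.

Put $G_s=U_s^*GU_s$. Then $\langle G_se_0,e_0\rangle=\psi$ and $\langle G_se_0,e_1\rangle=\psi'/2$. Compactness of $G$ gives $|G_se_0|=o(1)$. Therefore

$$t:=\langle G_s(e_0+\eta),e_0+\eta\rangle=(1+o(1))\psi.$$

After conjugation and scaling, the projection of the iterate onto $L$ is $e_0\otimes e_0+Q$, where

$$Q=P_{\mathcal M}(e_0\otimes\eta+\eta\otimes e_0)-tG_s+O(\psi^2),\qquad |Q|=O(\psi).$$

Its dominant eigenvalue is simple and equals $1+O(\psi)$. By the eigenvalue equation, the eigenvector with first coordinate $1$ is

$$u=e_0+(I-e_0\otimes e_0)Qe_0+O(\psi^2).$$

The first column of $P_{\mathcal M}(e_0\otimes\eta+\eta\otimes e_0)$ is $\sum_{j\ge2}\frac{2\eta_j}{j+1}e_j$. Thus $u=e_0+he_1+\tilde\eta$, with $\tilde\eta\perp e_0,e_1$ and

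$$h=-t\psi'/2+O(\psi^2)=(1+o(1))e^{2s}\psi^2,\qquad|\tilde\eta|\le(2/3+o(1))\psi.$$

The function $p\mapsto\langle u,k'(p)\rangle$ equals $h$ at zero and has derivative $-1+o(1)$ on $[0,2h]$. It therefore vanishes at some $p=(1+o(1))h$. Put $\lambda=\langle u,k(p)\rangle=1+o(1)$. Then $u=\lambda U_p(e_0+\eta')$, where $\eta'\perp e_0,e_1$ and

$$|\eta'|\le|u-k(p)|/\lambda\le(2/3+o(1))\psi(s)\le\psi(s+p).$$

The last inequality holds because $\psi(s+p)/\psi(s)\to1$. This proves that (20) is preserved.

Start with $\eta=0$ and a large $s_0$. The orbit is unambiguous, and its parameters satisfy

$$\tfrac12e^{2s_n}\psi(s_n)^2\le s_{n+1}-s_n\le1.$$

Hence $s_n\to\infty$, and $X_n$ tends weakly to zero. Moreover,

$$\sum_n\psi(s_n)^2\le2\sum_n(s_{n+1}-s_n)e^{-2s_n}\le e^{2-2s_0}.$$

The estimate on $Q$ and (20) give $d_n=O(\psi(s_n))|X_n|$. By Lemma 1, $|X_n|^2\ge\prod_i(1-C\psi(s_i)^2)$ for an absolute constant $C$. This product tends to $1$ as $s_0\to\infty$. $\square$

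## 6. Conclusions and Future Work

For the rank constraint, the unmodified projection method has no general convergence theorem in Hilbert space. Two linear equations already allow the iterates to follow arbitrary paths in an infinite-dimensional manifold of solutions. Some additional assumption, or a change of algorithm as in [3], is therefore necessary. In rank one, a single equation always gives strong convergence.

Two questions remain open here. We have not treated codimension one when $r\ge2$ and $\liminf\sigma_r(X_n)=0$. The starting points in Theorem 2 are specially chosen, and we do not know whether divergence in finite codimension can occur on an open set of starting points.
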